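# PRESTO: Optimal Communication and Sample Complexities for Nonconvex Learning over Every Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

In random-walk learning, a token carries the model through a network, and only the agent holding the token can evaluate gradients. For nonconvex objectives, the known $\mathcal O(\epsilon^{-2})$ guarantees scale with the time needed to hit individual agents. With $m$ agents this factor is at least of order $m$, although independent uniform sampling needs only $\sqrt m$. In this paper, we determine the optimal factor for every finite irreducible Markov chain, reversible or not. Under mean-squared smoothness, finding an $\epsilon$-stationary point takes

$$\Theta\Big(t_{\rm cov}+W\,\frac{L\Delta}{\epsilon^2}\Big)\ \text{steps},\qquad W=\max_{y,A}\sqrt{\pi(A)}\;\mathbb E_y\tau_A .$$

Here $t_{\rm cov}$ is the cover time, $\pi$ is the stationary distribution, $\tau_A$ is the hitting time of a set $A$, and the constants are universal. The upper bound is attained by an algorithm called PRESTO (**pr**oximal, recursively **es**timated **to**ken method), which allows convex constraints and regularizers. For uniform $\pi$, it also has the optimal sample complexity $\mathcal O(m+\sqrt m L\Delta\epsilon^{-2})$. The lower bound covers randomized algorithms, and on transitive chains it holds even when every local loss is $L$-smooth. On expanders, hypercubes and tori of dimension at least four, the leading factor drops from $m$ to $\sqrt m$.

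## 1 Introduction

Decentralized learning trains a common model on data that stay with the agents of a network. Gossip algorithms use every link in every round. Token algorithms use one link per round: the model follows a random walk and is updated wherever it arrives [8, 9, 13]. The same mathematical problem appears whenever the available data source is selected by a Markov chain that the learner does not control.

The case of independent uniform sampling is well understood. Recursive variance reduction needs $\mathcal O(m+\sqrt mL\Delta\epsilon^{-2})$ samples, and this is optimal [7, 11, 16]. For a general chain, the corresponding guarantees replace $\sqrt m$ by the maximal or average hitting time [6, 18]. Both are of order $m$ even for independent sampling. This leaves a basic question open: *which property of a Markov chain determines the cost of nonconvex optimization along its trajectory?*

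Our starting point is the PRECISION algorithm of Liu, Zhang, Lu and Liu [12], designed for constrained min-max problems on gossip networks. It does not wait for the network to compute an exact gradient. Instead, it tracks the gradient through recursive differences, so that the error is controlled by the movement of the iterates. It then takes a damped proximal step, whose descent pays for that error. We carry this mechanism over to Markovian access.

There are three obstacles. First, consecutive samples are correlated, so a trajectory average is inaccurate for gradients that vary slowly across the network. Second, waiting for the chain to mix before each sample loses a polynomial factor on networks as simple as tori. Third, the natural remedy uses many time scales, and adding their errors separately loses logarithmic factors.

Our main results are as follows.

- We propose PRESTO and prove that it needs $\mathcal O(t_{\rm cov}+WL\Delta\epsilon^{-2})$ communication rounds on every irreducible chain. No bound on gradients or data heterogeneity is assumed. For uniform $\pi$, its sample complexity is also optimal.
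- We prove a matching communication lower bound for each individual chain. It allows randomization and any fixed number of local queries per round.
- We construct an unbiased estimator of a stationary mean with root-mean-square error $\mathcal O(1/\ell)$, using $\mathcal O(\ell W)$ steps and $\mathcal O(\ell^2)$ evaluations. Applying it to second differences of the gradient sequence lets us combine all time scales at constant cost.

Section 2 gives the model and related work. Section 3 presents the algorithm and the theorems. Section 4 evaluates the bounds on standard networks, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Preliminaries and related work

### 2.1 Preliminaries of Learning over a Markov Chain

**1) Problem Formulation:** Let $(X_s)_{s\ge0}$ be an irreducible Markov chain on $[m]$, $m\ge2$, with transition matrix $P$ and stationary distribution $\pi$. Agent $i$ holds a differentiable, possibly nonconvex loss $f_i:\mathbb R^d\to\mathbb R$. The problem is

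$$\min_x\ \Phi(x)=F(x)+h(x),\qquad F=\sum_{i=1}^m\pi_if_i. \tag{1}$$

The function $h$ is proper, closed and convex, and may include the indicator of a constraint set. A random point $\hat x$ is *$\epsilon$-stationary* if

$$\mathbb E\,{\rm dist}\big(0,\nabla F(\hat x)+\partial h(\hat x)\big)^2\le\epsilon^2 .$$

An algorithm knows $P$ and $h$. In round $s$ it observes $X_s$ and may query the value and gradient of $f_{X_s}$ at points of its choice. It may use randomness and remember its whole history, but it cannot influence the chain.

**Definition 1 (Sample Complexity).** The sample complexity is the expected total number of queries.

**Definition 2 (Communication Complexity).** The communication complexity is $\mathbb EN$, where $N$ is the round in which the algorithm stops.

Let $\tau_A=\min\{s\ge0:X_s\in A\}$ and $\pi_{\min}=\min_i\pi_i$. Let $t_{\rm cov}$ be the expected time to visit all states from the worst initial state. Our central parameter is

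$$W=\max_{y\in[m],\ \emptyset\ne A\subseteq[m]}\ \sqrt{\pi(A)}\ \mathbb E_y\tau_A. \tag{2}$$

Replacing $\sqrt{\pi(A)}$ by $1$ gives the maximal hitting time $t_{\rm hit}$, so $W\le t_{\rm hit}$. Replacing it by $\pi(A)$ gives the order of the mixing time $t_{\rm mix}$ for lazy reversible chains [1].

**2) Motivating Application Examples:**

- *Token-based training.* A model follows a Metropolis walk on a peer-to-peer network. Then $\pi$ is uniform, and $N$ bounds the number of transmissions in the entire network.
- *Correlated client availability.* A server can reach one client at a time, and that client changes according to a Markov model of mobility. Such a chain need not be reversible.

### 2.2 Related Work

**1) Variance Reduction with Unrestricted Access:** Recursive gradient estimators originate in SARAH [14]. SPIDER and PAGE attain the factor $\sqrt m$ [7, 11], and nested reference points were introduced in SNVRG [22]. Peng, Tang and Jia [16] proved the matching lower bound for randomized algorithms under individual smoothness. The damped proximal update used in [12] also appears in SONATA [19] and ProxSARAH [17].

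**2) Optimization with Markovian Access:** Markov-chain stochastic gradient methods [3, 5, 20] need bounded noise or gradients, and their nonconvex guarantees are of order $\epsilon^{-4}$ at best. Even [6] obtained $\tilde{\mathcal O}(t_{\rm hit}L\Delta\epsilon^{-2})$ with MC-SAG, which stores one gradient per agent. Powell and Lyu [18] treated constraints and obtained rates governed by the average hitting time, for individually smooth losses.

Even also gave lower bounds involving $t_{\rm hit}$. Those instances place the objective on two states and constrain only the smoothness of the average, so they do not exclude a gain from recursive variance reduction. To our knowledge, matching bounds for a general chain under mean-squared smoothness were not known.

**3) Proof Techniques:** Our exact sampling step is a form of Nummelin splitting [15], and our kernel bound follows the spirit of Varopoulos's semigroup estimates [21]. Repeated correction of a residual is familiar from multilevel Monte Carlo approximation with independent samples [10]. The lower bound combines zero-chains [4], alternation between distant parties [2], and the spreading of a hidden direction over components [16].

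## 3 Solution Approach

We first construct an estimator of stationary means, then use it in PRESTO, and finally state the guarantees.

For a scalar or vector function $\varphi$ on $[m]$, write $\pi\varphi=\sum_i\pi_i\varphi(i)$ and $\|\varphi\|_\pi^2=\sum_i\pi_i\|\varphi(i)\|^2$. Let $G\varphi$ be the unique solution of

$$(I-P)G\varphi=\varphi-\pi\varphi,\qquad \pi G\varphi=0 .$$

With ${\rm osc}=\max-\min$, define

$$M=\max_{A\neq\emptyset}\frac{{\rm osc}(G\mathbf 1_A)}{\sqrt{\pi(A)}} .$$

Lemma 1 shows that $M$ and $W$ agree up to universal constants.

### 3.1 The Self-Correcting Quadrature

For $n$ a power of two, let

$$C_n=\frac1n\sum_{s<n}P^s,\qquad K_n=C_nC_{n/2}\cdots C_1,\qquad k_n(y,i)=\frac{K_n(y,i)}{\pi_i}.$$

Thus $K_n=\mathbb EP^{\zeta_n}$, where $\zeta_n$ is a sum of independent uniform integers with $0\le\zeta_n<2n$ and $\mathbb E\zeta_n\le n$. Let $u$ be the power of two in $[4M,8M)$. Lemma 2 shows that $k_u\ge1/2$.

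**Blocks.** From the current state $y$, let the chain run for a fresh copy of $\zeta_u$ steps. Accept the resulting state $i$ with probability $1/(2k_u(y,i))$, and repeat until acceptance. Each trial accepts $i$ with probability exactly $\pi_i/2$. The accepted state therefore has law $\pi$ regardless of the starting state, and the expected wait is at most $4u$.

A *block* consists of the accepted state and the next $u-1$ states. Successive blocks are independent stationary segments, and each costs at most $5u$ rounds in expectation.

**Quadrature.** For a power of two $\ell\le u$, define a random linear functional $\mathcal Q_\ell$ recursively.

If $\ell\le8$, let $\mathcal Q_\ell[\varphi]$ be the value of $\varphi$ at the first state of the next block.

If $\ell\ge16$, take the next $\ell$ blocks and choose, in advance, $\ell$ independent uniform positions in each. Let $Y_1,\dots,Y_{\ell^2}$ be the selected states. With $n=8u/\ell$, set

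$$b(i)=1-\frac1{\ell^2}\sum_{r}k_n(Y_r,i),\qquad 
\mathcal Q_\ell[\varphi]=\frac1{\ell^2}\sum_r\varphi(Y_r)+\mathcal Q_{\ell/2}[b\varphi], \tag{3}$$

where $\mathcal Q_{\ell/2}$ uses subsequent blocks.

The weight $b$ records which regions were under-sampled or over-sampled, and the shorter second run corrects this imbalance. The weights do not depend on $\varphi$ and are known before they are needed. Each evaluation can therefore be added to a running sum when the token visits the agent.

### 3.2 The PRESTO Algorithm

Let $q=2^J$ be the power of two in $[2\pi_{\min}^{-1/2},4\pi_{\min}^{-1/2})$. Lemma 1 gives $q\le u$. Write $g_t(i)=\nabla f_i(x_t)$, with $g_t=g_0$ for $t<0$. Each iteration uses one block and has four ingredients.

- *Step 1 (Stored Gradients):* Set $z_a=g_0$ for $a\le0$. For each multiple $a\ge0$ of $q$, let

$$z_{a+q}(i)=\begin{cases}g_a(i),&\text{if $i$ occurs in blocks }a+1,\dots,a+q,\\ z_a(i),&\text{otherwise.}\end{cases} \tag{4}$$

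  Agent $i$ stores its own recent entries. The token tracks $\pi z_a$ by adding up their changes.

- *Step 2 (Quadrature Jobs):* For each $0\le j\le J$ and each positive multiple $a$ of $2^j$, run a copy $\mathcal Q_{j,a}$ of $\mathcal Q_{2^j}$ starting at block $a+1$. Apply it to the eight functions $g_{a-k2^j}$, $0\le k\le7$, and also to $z_a$ when $j=J$. Concurrent jobs share the same blocks.

- *Step 3 (Recursive Gradient Tracking):* At iteration $t$, define anchors and linear predictions by

$$a_j=2^j\big(\lfloor t/2^j\rfloor-4\big),\qquad 
e_{j,t}=g_{a_j}+\frac{t-a_j}{2^j}\big(g_{a_j}-g_{a_j-2^j}\big).$$

  Put $\psi_{j,t}=e_{j,t}-e_{j+1,t}$ for $j<J$, and $\psi_{J,t}=e_{J,t}-z_{a_J}$. The gradient estimate is

$$v_t=\pi z_{a_J}+\sum_{j=0}^J\mathcal Q_{j,a_j}[\psi_{j,t}]. \tag{5}$$

  If $a_j\le0$, then $\psi_{j,t}=0$ and the term is omitted.

- *Step 4 (Damped Proximal Update):* As in [12], set

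$$\tilde x_t=\arg\min_x\Big\{\langle v_t,x-x_t\rangle+\frac L2\|x-x_t\|^2+h(x)\Big\},\qquad x_{t+1}=x_t+\nu(\tilde x_t-x_t). \tag{6}$$

The anchors satisfy

$$4\cdot2^j\le t-a_j<5\cdot2^j,\qquad a_j-a_{j+1}\in\{4\cdot2^j,\ 5\cdot2^j\}. \tag{7}$$

Hence $\psi_{j,t}$ is a linear combination of the functions evaluated by job $(j,a_j)$. That job uses at most $2^{j+1}$ blocks, so it has finished when (5) is computed.

**Algorithm 1 (PRESTO).**

1. Follow the chain until every agent has evaluated $\nabla f_i(x_0)$.
2. For $t=0,\dots,T-1$: compute (5) and (6), then generate block $t+1$ while serving Steps 1 and 2.
3. Return $\tilde x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

### 3.3 Theoretical Results

**Assumption 1 (Global Objective).** The initial point satisfies $x_0\in{\rm dom}\,h$ and $\Phi(x_0)-\inf\Phi\le\Delta$.

**Assumption 2 (Mean-Squared Smoothness).** For all $x,x'\in{\rm dom}\,h$,

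$$\sum_i\pi_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2 .$$

Assumption 2 holds if every $f_i$ is $L$-smooth, and it implies that $F$ is $L$-smooth on ${\rm dom}\,h$. We call $P$ *transitive* if the permutations of $[m]$ that preserve $P$ act transitively.

**Theorem 1 (Convergence of PRESTO).** *There is a universal $\nu\in(0,1/2]$ such that the following holds. Under Assumptions 1 and 2, let $\epsilon^2\le L\Delta$ and $T=\lceil34L\Delta/(\nu\epsilon^2)\rceil$. From every initial state, PRESTO returns an $\epsilon$-stationary point. Its communication complexity is at most $t_{\rm cov}+720\,WT$, and its sample complexity is $\mathcal O(m+\pi_{\min}^{-1/2}T)$.*

**Theorem 2 (Lower Bound for Every Chain).** *There is a universal $c>0$ such that the following holds. Fix an irreducible $P$, an integer $R\ge1$, and parameters with $L\Delta\ge8\epsilon^2$. Consider a randomized algorithm that makes at most $R$ queries per round. Suppose it returns an $\epsilon$-stationary point for every initial state and every instance, in any dimension, that satisfies Assumptions 1 and 2 with $h=0$ and $x_0=0$. Then, for some such instance and initial state,*

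$$\mathbb EN\ge c\Big(t_{\rm cov}+W\frac{L\Delta}{\epsilon^2}\Big).$$

*If $P$ is transitive, the statement also holds for the smaller class in which every $f_i$ is $L$-smooth.*

**Remark 1.** The number $R$ affects only the dimension of the hard instance. Additional local queries therefore cannot reduce the order of the communication complexity.

**Corollary 3.** *Let $L\Delta\ge8\epsilon^2$. Under Assumptions 1 and 2:*

- *Communication Complexity: for every irreducible $P$, the optimal number of rounds is $\Theta(t_{\rm cov}+WL\Delta\epsilon^{-2})$.*
- *Sample Complexity: for uniform $\pi$, PRESTO attains this with $\mathcal O(m+\sqrt mL\Delta\epsilon^{-2})$ queries.*

The latter matches the $\Omega(m+\sqrt mL\Delta\epsilon^{-2})$ lower bound for algorithms that choose components freely, which holds when $m$ and $L\Delta/\epsilon^2$ exceed universal constants [16].

**Remark 2.** PRESTO uses knowledge of $P$, and the arithmetic needed to compute $k_n$ is not counted. Its token holds $\mathcal O(J)$ vectors in $\mathbb R^d$ and $\mathcal O(J)$ scalar weight tables of length $m$, where $J=\mathcal O(\log(1/\pi_{\min}))$. Optimality refers to rounds and queries, not to bits.

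## 4 Results on Standard Networks

This section is analytical; we report no numerical experiments. Table 1 lists the factor multiplying $L\Delta\epsilon^{-2}$ for lazy simple random walks.

The first baseline is the hitting time used in [6, 18]. Its maximal and average versions have the same order on these graphs. The second is an idealized simulation of SPIDER that pays $t_{\rm mix}$ per independent sample and $t_{\rm cov}$ per full gradient. Balancing these two costs gives $\sqrt{t_{\rm mix}t_{\rm cov}}$.

**Table 1: Orders of the leading factor with $m$ agents.**

| Network | Hitting time | Simulated SPIDER | **PRESTO and lower bound** |
|---|---|---|---|
| Constant-degree regular expander | $m$ | $\sqrt m\log m$ | $\sqrt m$ |
| Hypercube | $m$ | $\sqrt{m\log\log m}\,\log m$ | $\sqrt m$ |
| Torus, fixed dimension $r\ge4$ | $m$ | $m^{1/2+1/r}\sqrt{\log m}$ | $\sqrt m$ |
| Torus, dimension 3 | $m$ | $m^{5/6}\sqrt{\log m}$ | $m^{2/3}$ |
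| Torus, dimension 2 | $m\log m$ | $m\log m$ | $m$ |
| Cycle | $m^2$ | $m^2$ | $m^2$ |

The last column is derived in Appendix D. The four-dimensional torus shows the gain most clearly. Its walk needs order $\sqrt m$ steps to produce a single independent sample. Nevertheless, optimizing along this walk costs the same, up to a constant, as optimizing with an independent sample in every round.

## 5 Conclusion

We determined the communication complexity of mean-squared smooth nonconvex optimization along any finite irreducible Markov chain. The answer is governed by hitting times of sets, weighted by the square root of their stationary mass. It is attained by the tracking and damping mechanism of [12], together with a quadrature that corrects the sampling imbalance of the walk.

Two questions remain. One is whether the same rate is possible without knowing $P$. The other concerns individually smooth losses on non-transitive chains, where our upper bound applies but need not be tight.

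## Appendix A: Important Lemmas for Proving the Main Theorems

Throughout Appendices A–C, the letters $C$ and $c$ denote positive universal constants that may change between occurrences.

The first lemma serves both theorems. It produces two sets that are far apart, and it controls the operator $G$.

**Lemma 1 (Geometry of the Chain).**

(a) *There are $\alpha\in(0,1)$ and disjoint sets $B_-,B_+$ with $\pi(B_\pm)\ge\alpha/36$ such that*
$$\mathbb E_y\tau_{B_+}\ge H:=\frac{M}{3\sqrt\alpha}\qquad\text{for all }y\in B_- .$$

(b) *$M\ge\frac12\pi_{\min}^{-1/2}$ and $M/18\le W\le9M$.*

(c) *For every scalar $\varphi\ge0$, ${\rm osc}(G\varphi)\le M\sqrt{\pi\varphi\cdot\|\varphi\|_\infty}$.*

Part (c) limits the concentration of the smoothing kernels, which in turn controls the quadrature.

**Lemma 2 (Smoothing Kernels).** *Let $\kappa_n=\max_{y,i}k_n(y,i)$. Then $\sqrt{\kappa_n}\le1+2M/n$, and $|k_u-1|\le1/2$.*

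**Lemma 3 (Error of the Quadrature).** *The functional $\mathcal Q_\ell$ uses at most $2\ell$ blocks and $2\ell^2$ evaluations. For every $\varphi$ fixed before it starts,*

$$\mathbb E\mathcal Q_\ell[\varphi]=\pi\varphi,\qquad \mathbb E\|\mathcal Q_\ell[\varphi]-\pi\varphi\|^2\le\frac{136}{\ell^2}\|\varphi\|_\pi^2 .$$

The next lemma is a Haar-type square-function estimate. It is the reason that the number of levels does not appear in our bounds.

**Lemma 4 (Second Differences).** *Let $(g_t)_{t\in\mathbb Z}$ lie in a Hilbert space, with finitely many nonzero increments $\delta_t=g_t-g_{t-1}$. Define $V_j\ge0$ by*

$$V_j^2=2^{-j}\sum_{a\in2^j\mathbb Z}\|g_a-2g_{a-2^j}+g_{a-2^{j+1}}\|^2 .$$

*Then $\sum_{j<J}V_j^2\le144\sum_t\|\delta_t\|^2$ for every $J$.*

Together, these give the bound that the damped step needs.

**Lemma 5 (Error of the Gradient Estimator).** *Under Assumption 2, there is a universal $C_0\ge1$ such that, for all $\nu\in(0,1]$ and all $T$,*

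$$\sum_{t<T}\mathbb E\|v_t-\nabla F(x_t)\|^2\le C_0L^2\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2 .$$

## Appendix B: Proof of Lemmas

### B.1 Proof of Lemma 1

For any set $A$ and any stopping time $\sigma$ with finite mean, optional stopping gives

$$G\mathbf 1_A(y)-\mathbb E_yG\mathbf 1_A(X_\sigma)=\mathbb E_y\sum_{s<\sigma}\big(\mathbf 1_A(X_s)-\pi(A)\big). \tag{8}$$

Take $A=\{y\}$ with $\pi_y=\pi_{\min}\le1/2$, and $\sigma=1$. Then ${\rm osc}(G\mathbf 1_A)\ge1/2$, so $M\ge\frac12\pi_{\min}^{-1/2}\ge1/\sqrt2$.

(a) Let $A$ attain the maximum defining $M$. Put $\alpha=\pi(A)$, $\varphi=G\mathbf 1_A$ and $\omega={\rm osc}\,\varphi=M\sqrt\alpha$. Define

$$B_+=\{\varphi>\max\varphi-\omega/3\},\qquad B_-=\{\varphi<\min\varphi+\omega/3\}.$$

For $y\in B_-$ and $\sigma=\tau_{B_+}$, the left side of (8) is at most $-\omega/3$, and the right side is at least $-\alpha\mathbb E_y\sigma$. Hence $\mathbb E_y\sigma\ge\omega/(3\alpha)=H$.

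Now let $B$ be either of the two sets. Let $y\in B$ be the corresponding maximizer or minimizer of $\varphi$, and let $\sigma$ be the exit time from $B$. The left side of (8) has absolute value at least $\omega/3$, so $\mathbb E_y\sigma\ge\omega/3$. Applying (8) to the set $B$ gives

$$(1-\pi(B))\,\frac{M\sqrt\alpha}3\le(1-\pi(B))\,\mathbb E_y\sigma\le M\sqrt{\pi(B)} .$$

If $\pi(B)\le1/2$, this yields $\pi(B)\ge\alpha/36$. Otherwise that bound is immediate.

(b) Part (a) gives $W\ge(\sqrt\alpha/6)H=M/18$.

Conversely, fix a nonempty $A$ and let $n=\lceil3M/\sqrt{\pi(A)}\rceil$. By (8), the expected number of visits to $A$ before time $n$ lies in $[\frac23n\pi(A),\frac43n\pi(A)]$ from every initial state. The strong Markov property then gives $\mathbb P_y(\tau_A<n)\ge1/2$ for every $y$. Therefore $\mathbb E_y\tau_A\le2n$, and $W\le6M+2\le9M$.

(c) Write $\varphi=\int_0^{\|\varphi\|_\infty}\mathbf 1_{\{\varphi>r\}}\,dr$. Since osc is a seminorm, Cauchy–Schwarz gives

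$${\rm osc}(G\varphi)\le M\int_0^{\|\varphi\|_\infty}\sqrt{\pi(\varphi>r)}\,dr\le M\sqrt{\|\varphi\|_\infty\,\pi\varphi}.\qquad\square$$

### B.2 Proof of Lemma 2

Each function $k_n(\cdot,i)$ is nonnegative and has $\pi$-mean one. For $n\ge2$ it equals $C_nk_{n/2}(\cdot,i)$. Since $C_n\varphi-\pi\varphi=n^{-1}(I-P^n)G\varphi$, Lemma 1(c) gives

$$|k_n-1|\le\frac Mn\sqrt{\kappa_{n/2}} .$$

We have $\sqrt{\kappa_1}=\pi_{\min}^{-1/2}\le2M$. By induction,

$$\kappa_n\le1+\frac Mn\Big(1+\frac{4M}n\Big)\le\Big(1+\frac{2M}n\Big)^2 .$$

For $n=u\ge4M$, the first display gives $|k_u-1|\le\frac14\cdot2=\frac12$. $\square$

### B.3 Proof of Lemma 3

The bounds on blocks and evaluations follow from (3) by induction. For $\ell\le8$, the estimator is one sample from $\pi$, and the remaining claims are immediate. Let $\ell\ge16$ and $n=8u/\ell$.

For a function $\theta$ with $\pi\theta=0$, put

$$\Gamma(\theta)=\max_{1\le r\le u}\Big\langle\theta,\sum_{s<r}P^s\theta\Big\rangle_\pi .$$

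For a stationary block $Z_0,\dots,Z_{u-1}$, expanding the square gives

$$\mathbb E\Big\|\frac1u\sum_{s<u}\theta(Z_s)\Big\|^2=\frac2{u^2}\sum_{r=1}^u\Big\langle\theta,\sum_{s<r}P^s\theta\Big\rangle_\pi-\frac{\|\theta\|_\pi^2}u\le\frac{2\Gamma(\theta)}u .$$

Sampling $\ell$ positions within the block adds variance at most $\|\theta\|_\pi^2/\ell$. The $\ell$ blocks are independent, so

$$\mathbb E\Big\|\frac1{\ell^2}\sum_r\theta(Y_r)\Big\|^2\le\frac{2\Gamma(\theta)}{u\ell}+\frac{\|\theta\|_\pi^2}{\ell^2}. \tag{9}$$

We apply (9) twice.

*The rapidly varying part.* Let $\theta=(I-K_n)\varphi$, so that $\|\theta\|_\pi\le2\|\varphi\|_\pi$. The matrix $P$ is a contraction in $\|\cdot\|_\pi$, and

$$\sum_{s<r}P^s(I-K_n)=(I-P^r)\,\mathbb E\sum_{s<\zeta_n}P^s .$$

This operator has norm at most $2n$. Hence $\Gamma(\theta)\le4n\|\varphi\|_\pi^2$, and the right side of (9) is at most $68\|\varphi\|_\pi^2/\ell^2$.

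*The residual weight.* Let $\theta=k-1$, where $k=k_n(\cdot,i)$. Lemma 2 gives $\sqrt{\kappa_n}\le1+\ell/16\le\ell/8$. By Lemma 1(c),

$$\Big\langle\theta,\sum_{s<r}P^s\theta\Big\rangle_\pi=\langle k,(I-P^r)Gk\rangle_\pi\le{\rm osc}(Gk)\le\frac{M\ell}8 .$$

Also $\|\theta\|_\pi^2\le\kappa_n\le\ell^2/64$. Using $u\ge4M$ in (9), we obtain

$$\mathbb E\,b(i)^2\le\frac1{16}+\frac1{64}\le\frac18\qquad\text{for every }i. \tag{10}$$

*The recursion.* The definition of $b$ gives $\pi(b\varphi)=\pi\varphi-\ell^{-2}\sum_rK_n\varphi(Y_r)$. Therefore

$$\mathcal Q_\ell[\varphi]-\pi\varphi=\frac1{\ell^2}\sum_r(I-K_n)\varphi(Y_r)+\big(\mathcal Q_{\ell/2}[b\varphi]-\pi(b\varphi)\big).$$

The first term has mean zero. By induction, the second has mean zero conditionally on the $Y_r$. Thus the estimator is unbiased and the two terms are orthogonal. By (10), its variance is at most

$$\frac{68}{\ell^2}\|\varphi\|_\pi^2+\frac{4\cdot136}{\ell^2}\,\mathbb E\|b\varphi\|_\pi^2\le\frac{136}{\ell^2}\|\varphi\|_\pi^2.\qquad\square$$

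### B.4 Proof of Lemma 4

We use the $\ell^2$ norm on sequences. Let $\Pi_j$ replace a sequence by its average on each interval $(a-2^j,a]$, $a\in2^j\mathbb Z$. These are nested orthogonal projections, so

$$\sum_j\|(\Pi_j-\Pi_{j+1})\delta\|^2\le\|\delta\|^2 .$$

Let $\mathsf S_j$ be the shift by $2^j$. Then $V_j=\|(I-\mathsf S_j)\Pi_j\delta\|$, and in particular $V_J\le2\|\delta\|$.

Consider $(I-\mathsf S_j)\Pi_{j+1}\delta$ on an averaging interval of length $2^{j+1}$. It vanishes on one half, and on the other half it equals the difference of two adjacent averages. Its norm is therefore $V_{j+1}/\sqrt2$. Hence

$$V_j\le2\|(\Pi_j-\Pi_{j+1})\delta\|+V_{j+1}/\sqrt2 .$$

For $V=(\sum_{j<J}V_j^2)^{1/2}$, Minkowski's inequality gives $V\le2\|\delta\|+(V+2\|\delta\|)/\sqrt2$. Thus $V\le12\|\delta\|$. $\square$

### B.5 Proof of Lemma 5

Let $\mathcal F_t$ contain the history through block $t$. Then $x_t$ is $\mathcal F_t$-measurable, and later blocks and sampling positions are independent of $\mathcal F_t$. The iterates stay in ${\rm dom}\,h$ by convexity. They take finitely many values, so all expectations below are finite.

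Set $g_t=g_T$ for $t>T$, and let $\delta_t=g_t-g_{t-1}$. By Assumption 2,

$$\mathcal D:=\sum_t\mathbb E\|\delta_t\|_\pi^2\le L^2\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2 .$$

It suffices to bound the total error by $C\mathcal D$.

*Orthogonality of the levels.* The functions $\psi_{j,t}$ telescope, so

$$v_t-\pi e_{0,t}=\sum_{j=0}^J\big(\mathcal Q_{j,a_j}[\psi_{j,t}]-\pi\psi_{j,t}\big).$$

Only terms with $a_j>0$ are nonzero. For these, $\psi_{j,t}$ is $\mathcal F_{a_j}$-measurable, so term $j$ has conditional mean zero given $\mathcal F_{a_j}$. For $j\ge1$, its job ends by block $a_j+2^{j+1}\le a_{j-1}$, by (7). In decreasing order of $j$, the terms thus form a martingale difference sequence. Lemma 3 gives

$$\mathbb E\|v_t-\pi e_{0,t}\|^2\le136\sum_{j=0}^J4^{-j}\,\mathbb E\|\psi_{j,t}\|_\pi^2. \tag{11}$$

*Levels $j<J$.* Write $y_k=g_{a_j-k2^j}$ for $0\le k\le7$. By (7), $\psi_{j,t}$ is a linear combination of the $y_k$ with coefficients of absolute value at most $6$. This combination vanishes on affine sequences, because both predictions are exact for them. Moreover,

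$$y_k=y_0+k(y_1-y_0)+\sum_{l=0}^{k-2}(k-1-l)(y_l-2y_{l+1}+y_{l+2}).$$

It follows that

$$\|\psi_{j,t}\|_\pi^2\le C\sum_{l=0}^5\|y_l-2y_{l+1}+y_{l+2}\|_\pi^2 .$$

Each value of $a_j$ occurs for at most $2^j$ iterations. Thus $\sum_{t<T}4^{-j}\|\psi_{j,t}\|_\pi^2\le CV_j^2$. Applying Lemma 4 to each sample path gives

$$\sum_{t<T}\sum_{j<J}4^{-j}\,\mathbb E\|\psi_{j,t}\|_\pi^2\le C\mathcal D. \tag{12}$$

*Level $J$.* A block contains $u\pi_i$ visits to $i$ in expectation. Conditionally on at least one visit, (8) and the strong Markov property bound this expectation by $u\pi_i+M\sqrt{\pi_i}$. So a block visits $i$ with probability at least

$$\frac{u\pi_i}{u\pi_i+M\sqrt{\pi_i}}\ge\frac45\sqrt{\pi_i} .$$

The probability that $q$ blocks all miss $i$ is therefore at most $e^{-8/5}<1/4$. By (4), for every multiple $a\ge0$ of $q$ with $a+q\le T$,

$$\mathbb E\|g_{a+q}-z_{a+q}\|_\pi^2\le2\,\mathbb E\|g_{a+q}-g_a\|_\pi^2+\tfrac12\mathbb E\|g_a-z_a\|_\pi^2 .$$

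In the following sums, $a\le T$ ranges over multiples of $q$. Cauchy–Schwarz gives $\sum_a\mathbb E\|g_a-g_{a-q}\|_\pi^2\le q\mathcal D$. Since $z_0=g_0$, summing the recursion gives $\sum_a\mathbb E\|g_a-z_a\|_\pi^2\le4q\mathcal D$. Consequently,

$$\sum_{t<T}q^{-2}\,\mathbb E\|\psi_{J,t}\|_\pi^2\le\frac1q\sum_a\mathbb E\big[2\|g_a-z_a\|_\pi^2+50\|g_a-g_{a-q}\|_\pi^2\big]\le58\mathcal D. \tag{13}$$

*The remaining bias.* We have $e_{0,t}-g_t=4\delta_{t-4}-\sum_{l=0}^3\delta_{t-l}$. Hence

$$\sum_{t<T}\mathbb E\|\pi e_{0,t}-\nabla F(x_t)\|^2\le64\mathcal D .$$

Combining this with (11)–(13) proves the lemma. $\square$

## Appendix C: Proof of Theorem 1 and Theorem 2

### C.1 Proof of Theorem 1

Set $\nu=1/(2\sqrt{C_0})$. Write $p_t=\tilde x_t-x_t$ and $\eta_t=v_t-\nabla F(x_t)$. Optimality in (6) gives $-v_t-Lp_t\in\partial h(\tilde x_t)$, and so

$$h(\tilde x_t)-h(x_t)\le-\langle v_t,p_t\rangle-L\|p_t\|^2 .$$

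Smoothness of $F$, convexity of $h$ and $\nu\le1/2$ now give

$$\Phi(x_{t+1})-\Phi(x_t)\le-\nu\langle\eta_t,p_t\rangle-\nu L\Big(1-\frac\nu2\Big)\|p_t\|^2\le\frac\nu L\|\eta_t\|^2-\frac{\nu L}2\|p_t\|^2 .$$

Since $x_{t+1}-x_t=\nu p_t$, Lemma 5 gives $\sum_t\mathbb E\|\eta_t\|^2\le\frac{L^2}4\sum_t\mathbb E\|p_t\|^2$. Summing the descent inequality yields

$$\sum_{t<T}\mathbb E\|p_t\|^2\le\frac{4\Delta}{\nu L}.$$

The vector $\nabla F(\tilde x_t)-v_t-Lp_t$ belongs to $\nabla F(\tilde x_t)+\partial h(\tilde x_t)$ and has norm at most $2L\|p_t\|+\|\eta_t\|$. The expected squared residual of the output is therefore at most

$$\frac1T\sum_{t<T}\mathbb E\big[8L^2\|p_t\|^2+2\|\eta_t\|^2\big]\le\frac{34L\Delta}{\nu T}\le\epsilon^2 .$$

Initialization takes at most $t_{\rm cov}$ expected rounds. The blocks take at most $5uT\le40MT\le720WT$.

At level $j$ there are at most $T/2^j$ jobs, each making at most $16\cdot4^j$ queries. All jobs together make at most $32qT$ queries. Initialization and (4) make at most $2m+mT/q$ queries, and $m\le1/\pi_{\min}\le q^2$. The total is $\mathcal O(m+qT)$. $\square$

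### C.2 Proof of Theorem 2

We prove the two terms separately. In each case the instance is random and independent of the chain. A bound on the average of $\mathbb EN$ then gives one fixed hard instance.

**Step 1: the cover time.** Let $\xi$ be a uniform sign. Let $\gamma_1,\dots,\gamma_m$ be independent centered Gaussians with a common variance, and let $\bar\gamma$ be their average. In dimension one, take

$$f_i(x)=\frac L2x^2-\frac{c_i}{\pi_i}x,\qquad c_i=\frac{4\epsilon\xi}m+\gamma_i-\bar\gamma .$$

Every $f_i$ is $L$-smooth, $F'(x)=Lx-4\epsilon\xi$, and the initial gap is $8\epsilon^2/L\le\Delta$.

Given $\xi$, any $m-1$ of the $c_i$ form a nondegenerate Gaussian vector. As the variance grows, the total variation distance between its laws for $\xi=1$ and $\xi=-1$ tends to zero.

Let $\tau_{\rm cov}$ be the first time all states have been visited. Conditionally on the trajectory, all replies before $\tau_{\rm cov}$ depend on a fixed set of $m-1$ coefficients. Therefore

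$$\mathbb P(N<\tau_{\rm cov},\ \xi\hat x\le0)\ge\tfrac12\mathbb P(N<\tau_{\rm cov})-o(1).$$

When $\xi\hat x\le0$, we have $|F'(\hat x)|\ge4\epsilon$, which has probability at most $1/16$. For a large enough variance, $\mathbb P(N<\tau_{\rm cov})\le1/4$.

Start from a state attaining $t_{\rm cov}$, and let $s_0=\lfloor t_{\rm cov}/2\rfloor$. The Markov property gives $t_{\rm cov}\le s_0+\mathbb P(\tau_{\rm cov}>s_0)\,t_{\rm cov}$. So $\mathbb P(\tau_{\rm cov}>s_0)\ge1/2$, and

$$\mathbb EN\ge t_{\rm cov}/8. \tag{14}$$

**Step 2: a chain of hidden directions.** The second instance has $S$ stages and $n$ keys per stage. Key $(p,k)$ is held by a nonempty set of agents $A_{p,k}$, chosen in Step 4.

The variable is $w=(w_1,\dots,w_S)$, where each $w_p$ consists of $n$ coordinate groups of size $D$. The key $\omega_{p,k}$ is supported on group $k$, where its entries are independent uniform signs divided by $\sqrt D$. All keys are independent. Define

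$$U_p=\frac1{\sqrt n}\sum_k\omega_{p,k},\qquad U_{p,i}=\frac1{\sqrt n}\sum_k\frac{\mathbf 1_{A_{p,k}}(i)}{\pi(A_{p,k})}\,\omega_{p,k}.$$

Then $\|U_p\|=1$ and $\sum_i\pi_iU_{p,i}=U_p$.

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1/4]$, $\chi=1$ on $[1/2,\infty)$, and $\chi'\le8$. Fix a smooth radial map $\rho$ whose radial profile is concave, is the identity on $[0,4]$, and is constant on $[5,\infty)$. Then $\|\rho\|\le5$, $\|\nabla\rho\|\le1$ and $\|\nabla^2\rho\|\le C$ in every dimension.

With $r_0=1$ and $r_p=\langle U_p,\rho(w_p)\rangle$, set

$$\bar f_i(w)=-\sum_{p=1}^S\chi(r_{p-1})\big(5+\langle U_{p,i},\rho(w_p)\rangle\big)+\frac{41}2\sum_{p=1}^S(\|w_p\|-2)_+^2. \tag{15}$$

The average $\bar F=\sum_i\pi_i\bar f_i$ is obtained by replacing $U_{p,i}$ with $U_p$. The construction has three properties.

(i) $\bar F(0)-\inf\bar F\le10S$, because $|r_p|\le5$.

(ii) $\bar f_i$ is $C(1+\beta_i)$-smooth, where $\beta_i=\max_p\|U_{p,i}\|$. Indeed, each term of the first sum involves at most two consecutive $w_p$ and has Hessian norm at most $C(1+\beta_i)$. The penalty is $41$-smooth, being $41/2$ times the squared distance to a convex set.

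(iii) If $r_S<1/2$, then $\|\nabla\bar F(w)\|\ge1/2$.

To prove (iii), let $p$ be the first index with $r_p<1/2$. Then

$$\nabla_{w_p}\bar F=-\mu\,\nabla\rho(w_p)^\top U_p+\mu'\frac{w_p}{\|w_p\|},\qquad \mu'=41(\|w_p\|-2)_+ .$$

Here $\mu=1+\chi'(r_p)(5+r_{p+1})\in[1,81]$ for $p<S$, and $\mu=1$ for $p=S$. There are three cases.

- If $\|w_p\|\le2$, the second term is absent and the norm is $\mu\ge1$.
- If $\|w_p\|\ge4$, the norm is at least $82-81=1$.
- Otherwise $\nabla\rho=I$ and $\langle U_p,w_p/\|w_p\|\rangle\le1/4$. The squared norm is then at least $\mu^2+\mu'^2-\mu\mu'/2\ge15/16$.

**Step 3: what the algorithm can learn.** Define times that depend only on the trajectory. Let $\sigma_0=0$ and $\vartheta=1/1600$. Key $(p,k)$ is *seen* by round $s$ if the chain visits $A_{p,k}$ during $[\sigma_{p-1},s]$. Let $\sigma_p\ge\sigma_{p-1}$ be the first round by which more than $\vartheta n$ keys of stage $p$ are seen.

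At round $s$, stage $p$ is *complete* if $\sigma_p\le s$. A key is *known* if it is seen or its stage is complete.

We claim that, for any integer $N_0\ge0$ and all sufficiently large $D$,

$$\mathbb P\big(N\le N_0<\sigma_S,\ \|\nabla\bar F(\hat w)\|<1/2\big)\le1/8, \tag{16}$$

where $\hat w$ is the output.

Condition on the trajectory and the algorithm's random seed. Consider a simulated run in which the replies of round $s$ use (15) with every unknown key replaced by zero. In this run, the queries of round $s$ and any output in that round depend only on keys known at round $s$.

At each such point, the unknown keys' contribution to $r_p$ has mean zero and variance at most $25/D$. By Chebyshev's inequality and a union bound, all these contributions through round $N_0$ are at most $1/8$, except with probability

$$1600\,S(N_0+1)(R+1)/D .$$

Choose $D$ to make this at most $1/8$, and work outside the exceptional event.

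In an incomplete stage, the known keys contribute at most $5\sqrt\vartheta=1/8$ to $r_p$. So the true and simulated values of $r_p$ are both at most $1/4$, where $\chi=\chi'=0$. Thus, in the first sum of (15), every term beyond the first incomplete stage has zero value and gradient in both versions. For $i=X_s$, the remaining terms involve only known keys.

By induction over the queries, the true and simulated runs agree through round $N_0$. If $N\le N_0<\sigma_S$, the output has $r_S\le1/4$, and (iii) applies. This proves (16).

**Step 4: placing the keys.** Take $\alpha$, $B_\pm$ and $H$ from Lemma 1. We choose the sets $A_{p,k}$ so that two properties hold.

- **(P1)** The required smoothness condition holds with constant $\lambda=C/\sqrt\alpha$.
- **(P2)** For every even $p$, conditionally on the trajectory through $\sigma_{p-1}$, we have $\sigma_p-\sigma_{p-1}>\vartheta H/4$ with probability at least $1/324$.

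*General chains.* Let $n=1$. Use $A_{p,1}=B_-$ for odd $p$ and $A_{p,1}=B_+$ for even $p$. Then

$$\sum_i\pi_i\beta_i^2\le\frac1{\pi(B_-)}+\frac1{\pi(B_+)}\le\frac{72}\alpha ,$$

so (ii) gives (P1) in the mean-squared sense.

For even $p$, the stage starts at some $y\in B_-$. From any state, the expected hitting time of $B_+$ is at most $W/\sqrt{\pi(B_+)}\le162H$. With $s_1=\lfloor H/2\rfloor$, the Markov property gives

$$H\le\mathbb E_y\tau_{B_+}\le s_1+162H\,\mathbb P_y(\tau_{B_+}>s_1).$$

Thus $\tau_{B_+}>H/2$ with probability at least $1/324$, which proves (P2).

*Transitive chains with individual smoothness.* Let $\alpha_0=(\vartheta/384)^2$. If $\alpha>\alpha_0$, the preceding instance already works, because $\beta_i\le36/\alpha\le C/\sqrt\alpha$ for every $i$.

Suppose $\alpha\le\alpha_0$. Index the keys of each stage by the permutations $\mathsf g$ that preserve $P$, and set $A_{p,\mathsf g}=\mathsf gB_+$. The distribution $\pi$ is uniform, and every agent belongs to a fraction $\pi(B_+)$ of these sets. Hence $\beta_i^2=1/\pi(B_+)\le36/\alpha$, which gives (P1) for every component.

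Let $s_2=\lfloor\vartheta H/4\rfloor$. By symmetry, from any initial state, the expected fraction of the sets visited within $s_2$ steps is $\varrho=\mathbb P_\pi(\tau_{B_+}\le s_2)$.

To bound $\varrho$, repeatedly obtain a stationary state by the procedure of Section 3.1 and then run for $s_2$ steps. Given the past, each trial has expected length at most $4u+s_2$ and hits $B_+$ with probability at least $\varrho$. Starting in $B_-$, we get $H\le(4u+s_2)/\varrho$. Therefore

$$\varrho\le96\sqrt\alpha+\vartheta/4\le\vartheta/2 .$$

By Markov's inequality, the stage is completed within $s_2$ steps with probability at most $1/2$. This proves (P2).

**Step 5: scaling.** Define

$$f_i(x)=\frac{64\lambda\epsilon^2}L\,\bar f_i\Big(\frac{Lx}{8\lambda\epsilon}\Big),\qquad S=\Big\lfloor\frac{L\Delta}{640\lambda\epsilon^2}\Big\rfloor .$$

By (i) and (P1), this instance has gap at most $\Delta$ and the required smoothness with constant $L$. At corresponding points, $\nabla F=8\epsilon\nabla\bar F$.

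By (P2), the number of even stages lasting more than $\vartheta H/4$ stochastically dominates a binomial variable with parameters $\lfloor S/2\rfloor$ and $1/324$. So there are universal $S_0\ge2$ and $c>0$ such that, for $S\ge S_0$ and $N_0=\lfloor cSH\rfloor$,

$$\mathbb P(\sigma_S\le N_0)\le1/8 .$$

An $\epsilon$-stationary output satisfies $\mathbb P(\|\nabla F(\hat x)\|\ge4\epsilon)\le1/16$. Together with (16), this gives

$$\mathbb P(N\le N_0)\le\tfrac18+\tfrac18+\tfrac1{16}<\tfrac12 .$$

Consequently, by Lemma 1(b),

$$\mathbb EN\ge\frac{N_0+1}2\ge c\,\frac{\sqrt\alpha\,L\Delta}{\epsilon^2}\cdot\frac M{\sqrt\alpha}\ge c\,W\frac{L\Delta}{\epsilon^2}.$$

If instead $S<S_0$, then $WL\Delta/\epsilon^2\le CM/\sqrt\alpha\le CH\le Ct_{\rm cov}$, and (14) already gives this bound. Taking the harder of the two instances proves the theorem. $\square$

## Appendix D: Supporting Lemma

**Lemma 6.** *Suppose $\pi$ is uniform and $|P^s(y,i)-1/m|\le B/s^2$ for all $y,i$ and $s\ge1$. Then*

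$$\sqrt m/36\le W\le18\sqrt m\,(1+2\sqrt B).$$

*Proof.* The series $G\mathbf 1_A=\sum_{s\ge0}(P^s\mathbf 1_A-\pi(A))$ converges, and

$$\|G\mathbf 1_A\|_\infty\le1+\sum_{s\ge1}\min\{1,B|A|/s^2\}\le1+2\sqrt{B|A|}.$$

Hence $M\le2\sqrt m(1+2\sqrt B)$. Both claims follow from Lemma 1(b). $\square$

We now derive the last column of Table 1. Constants may depend on the spectral gap of the expander or the dimension of the torus.

*Expanders.* With spectral gap $\gamma$, the lazy walk satisfies $|P^s(y,i)-1/m|\le e^{-\gamma s}$. So $B=\gamma^{-2}$ is admissible, and $W=\Theta(\sqrt m)$.

*Hypercubes.* For $m=2^k$, Fourier expansion gives

$$|P^s(y,i)-1/m|\le2^{-k}\sum_{j=1}^k\binom kje^{-js/k}\le\frac{2^{-k}}{s^2}\sum_{j=1}^k\binom kj\frac{k^2}{j^2}\le\frac{24}{s^2}.$$

The last step uses $j^{-2}\le6/((j+1)(j+2))$. Again $W=\Theta(\sqrt m)$.

*Tori and cycles.* On $\mathbb Z_k^r$, with $m=k^r$, Fourier expansion gives

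$$|P^s(y,i)-1/m|\le\frac1m\sum_{\xi\in\mathbb Z^r\setminus\{0\}}e^{-cs\|\xi\|^2/k^2}\le Cs^{-r/2}e^{-c's/k^2}.$$

Thus $B=\mathcal O(\max\{1,k^{4-r}\})$ is admissible, and $W=\mathcal O(\max\{\sqrt m,k^2\})$.

For the converse, take the states whose first coordinate is at cyclic distance at least $k/4$ from that of the start. This set has constant mass and expected hitting time $\Omega(k^2)$. Together with Lemma 6, this gives $W=\Theta(m^{\max\{1/2,\,2/r\}})$.
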